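\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ps}{\textsc{pspace}}
\newcommand{\San}{\textsc{Santorini}}
\newcommand{\Geo}{\textsc{Geography}}

\begin{document}

\title{Generalized Santorini Is PSPACE-Complete\\ with Two Workers per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Santorini is a board game in which two players move workers on a grid, build next to them, and race to climb to the third level. It motivated a family of Geography variants introduced by Fox and Geissler, who left the gap between those variants and the actual game open. We prove that deciding the winner of a given Santorini position on an $n\times n$ board is \ps-complete, under the basic rules (no god powers) with an unlimited supply of building pieces. This holds with the standard two workers per player, and in fact with any fixed positive number. With two workers per player, it holds even for positions reached by legal play from the empty board.
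\end{abstract}

\section{Introduction}\label{s:intro}

\San~\cite{santorini} is a game of perfect information played on a $5\times5$ board. Every cell has a height, initially $0$, and each of the two players places two workers on the board. A turn consists of moving a worker to a neighboring cell, climbing at most one level, and then raising a cell next to that worker by one level. A cell raised to height $4$ is out of play. The first player to move onto height $3$ wins. We study the game on an $n\times n$ board with unlimited building pieces. The other basic rules, including the number of workers, are unchanged, and the optional god powers are not used.

The complexity of \San\ was taken up in Geissler's thesis~\cite{thesis}, which adapts the hardness proof for \Geo\ to generalized forms of the game. Fox and Geissler~\cite{fg} then approached it one rule at a time. They made \Geo\ undirected, gave each player a token, allowed any neighbor of the token to be deleted, and stacked the vertices. They proved most of the resulting games \ps-complete. Further results on these and related variants are due to Arun~\cite{arun}, Okada~\cite{okada}, and Tennenhouse and Yoshiwatari~\cite{ty}. In all of these variants the reduction chooses the graph, and a player loses by running out of moves. Fox and Geissler close with a list of features that remain to be treated. It includes the grid with diagonal adjacencies, the victory by climbing, the second token, and positions that can arise from a level board.

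We treat these features together by settling the game itself. Table~\ref{t:summary} shows our results beside the closest earlier ones.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|c|}\hline
\textbf{Game} & \textbf{Played on} & \textbf{Analysis}\\\hline\hline
\textsc{upf}: two tokens, free deletion & general graphs & \cite{fg}\\\hline
\textsc{uir}$_4$: one shared token, four heights & bipartite graphs & \cite{fg}\\\hline
\textsc{uir}$_3$: one shared token, three heights & planar graphs & \cite{ty}\\\hline
\San, any fixed number of workers & $n\times n$ board & Theorem~\ref{thm:main}\\\hline
\San, two workers each, reachable positions & $n\times n$ board & Theorem~\ref{thm:reach}\\\hline
\end{tabular}
\end{center}
\caption{\ps-complete games between \Geo\ and \San}
\label{t:summary}
\end{table}

The small number of workers is the main difficulty. Many reductions for board games put fresh pieces in every gadget. Hearn's reduction for Amazons~\cite{amazons} does so, and leaves the case of a constant number of amazons open. Quoridor is \ps-complete with one pawn per player~\cite{quoridor}, but its walls may be placed far from the pawns. In \San, everything happens next to a worker. Moreover, a worker left alone on two adjacent cells of height $0$ wins in six moves by stepping back and forth. The long private paths used for partizan \Geo\ in~\cite{fg} are therefore unavailable.

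Instead, we make one worker of each player travel across the board together. They take turns attacking, and after every move one of them is at most two moves from winning. The pair acts as the token in a game of planar \Geo. Simulating planar \Geo\ by a chain of threats is an old idea, used for Go by Lichtenstein and Sipser~\cite{ls} and for Gomoku by Reisch~\cite{reisch}. Our practice of describing proper play and then listing the deviations follows~\cite{fg}.

Section~\ref{s:wire} constructs the wires along which the pair travels, and Section~\ref{s:gadgets} shows how to split and join them. The theorems are proved in Section~\ref{s:main}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and Conventions}

Cells are points of $\mathbb{Z}^2$, and distance is measured in king moves. Thus a cell has up to eight neighbors. Each cell has a height in $\{0,1,2,3,4\}$. A cell of height $3$ is a \emph{tower}, and a cell of height $4$ is a \emph{dome}. A position specifies all heights, the player to move, and distinct cells of height at most $2$ for the workers. The players are Left (she) and Right (he).

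On a turn, a player moves one of their workers to an unoccupied neighboring cell that is not a dome and is at most one level higher. If that cell is a tower, the player wins. Otherwise, the player must \emph{build} on an unoccupied neighbor of the new cell that is not a dome, increasing its height by $1$. Building on a tower is called \emph{capping} it. A player with no legal move loses.

In the positions we analyze, each player has only one worker that can move, and we identify the player with that worker. We write $[w,u]$ for the move that goes to $w$ and builds on $u$. Since a worker must move before building, standing next to a tower is not enough to cap it.

An \emph{attack} is a move after which the mover stands at height $2$ next to a tower. Unless the opponent can win at once, the opponent must then cap that tower or lose. A player is \emph{poised} if the opponent is to move and loses after every move that is not an attack. In particular, a poised player wins if the opponent has no attack. A worker at height $0$ never has one.

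\subsection{Planar Geography}

In \Geo, the players alternately move a token along an arc of a directed graph to an unvisited vertex, and a player who cannot do so loses. Lichtenstein and Sipser~\cite{ls} proved that deciding the winner is \ps-complete for planar bipartite digraphs with indegrees and outdegrees at most $2$ and total degrees at most $3$.

Let Left move first. Since the graph is bipartite, each vertex has an \emph{owner}, namely the player who moves when the token is there. We may delete the arcs entering the initial vertex and all vertices not reachable from it. We may also permit a move to a visited vertex and declare that it loses. Neither change affects the winner.

\subsection{Simple Propositions}

\begin{prop}\label{prop:pspace}
\San\ on an $n\times n$ board is in \ps.
\end{prop}
\begin{proof}
Every move that does not win increases the sum of the heights. A game therefore lasts at most $4n^2+1$ moves, and a depth-first search of the game tree uses polynomial space.
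\end{proof}

The next proposition also holds with the players exchanged.

\begin{prop}\label{prop:poised}
Suppose that Right is to move and cannot win at once. Let Left stand at height $1$ next to an unoccupied cell $p$ of height $2$, and let $u$ be an unoccupied neighbor of $p$ of height $2$ or $3$. Suppose that
\begin{itemize}
\item no move of Right, other than an attack, occupies or builds on $p$, and
\item within two moves, Right cannot reach $u$ or any neighbor of $u$ other than $p$, even if Left vacates her cell.
\end{itemize}
Then Left is poised.
\end{prop}
\begin{proof}
After a move of Right that is not an attack, Left moves to $p$. She builds on $u$ if it has height $2$, and otherwise on the cell she left. Right cannot win on his next move, since he did not attack and no new tower is next to him. He cannot cap $u$ either, so Left moves onto it.
\end{proof}

In this situation we say that Left is poised \emph{by $p$ and $u$}.

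\section{Rounds and Wires}\label{s:wire}

\subsection{Proper Play}

Play is divided into \emph{rounds} of three moves. Each round has an \emph{attacker} and a \emph{defender}, and these roles alternate from round to round. A round uses the following cells.
\begin{itemize}
\item A \emph{step} $s$ and an adjacent \emph{target} $t$, both of height $2$.
\item A \emph{guard} adjacent to $t$. We call it $g$ if its initial height is $0$, as is usual, and $h$ if its initial height is $1$.
\item A \emph{landing} $x$ of height $1$, adjacent to $s$ and to the next guard.
\item Usually, a \emph{podium} adjacent to $x$ and to a tower $T$. We call it $p$ if its initial height is $2$, and $q$ if its initial height is $1$.
\end{itemize}
Every cell that we do not mention is a dome. Domes appear as dots in the figures.

When a round starts, the attacker is to move and stands on the previous guard. The defender stands on the previous landing. Both of these cells and the current guard have height $1$. \emph{Proper play} consists of three moves:
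\begin{description}
\item[Opening:] The attacker plays $[s,t]$, which is an attack.
\item[Reply:] The defender moves to the guard and caps $t$.
\item[Descent:] The attacker moves to $x$. If the next guard has height $0$, the attacker builds on it. Otherwise the podium has height $1$, and the attacker builds on the podium.
\end{description}
Then the next round starts.

We always fix one player who plays properly until the opponent deviates. We show that each deviation either loses or is \emph{harmless}. Harmless means that the fixed player can continue with proper play, and that our answers to the opponent's later deviations remain valid.

Write $s'$, $t'$, and $g'$ for the step, target, and guard of the next round. A cell is \emph{remote} if it has height at most $1$ and distance at least $3$ from $t'$. Most rounds satisfy the following conditions, in which heights are those at the relevant moment.
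\begin{description}
\item[(R0)] If a deviation brings a worker to a guard of height $0$, then the other player can move to a landing and be poised there.
\item[(R1)] When the round starts, the defender is poised and $[s,t]$ is the only attack.
\item[(R2)] The guard is the only cell from which the defender can cap $t$.
\item[(R3)] Every cell available for the descent, other than $x$ and possibly $g'$, is remote. The landing $x$ is adjacent to neither $s'$ nor $t'$. The only common neighbor of $x$ and $t'$ that is not a dome is $g'$, which has height $0$.
\end{description}
In (R0), the player builds on the podium if it has height $1$, and otherwise on the cell just vacated.

\begin{lemma}\label{lem:round}
Assume (R0). A deviation to a guard of height $0$ loses, and so does a descent to a remote cell. Under (R1), (R2), or (R3), every improper opening, reply, or descent, respectively, loses.
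\end{lemma}
\begin{proof}
A worker at height $0$ has no attack, so it loses against a poised opponent. A worker that descends to a remote cell cannot build on $s'$ or $t'$. After the opponent's move $[s',t']$, it can neither win nor cap $t'$.

The claims about openings and replies follow from the definitions. Under (R3), the only improper descents not yet covered go to $x$ and build somewhere other than $g'$. The opponent then plays $[s',t']$, and $t'$ can be capped only from $g'$, which still has height $0$.
\end{proof}

\subsection{Wires}

A \emph{wire} follows a staircase path whose edges alternate between one horizontal direction and one vertical direction. It therefore heads northeast, northwest, southeast, or southwest. Its edges have length $2$, except for occasional \emph{long} edges of length $3$. Long edges are separated from one another, and from the ends of the wire, by at least four short edges.

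Each corner $v$ of the path carries a round. Let $d$ be the unit vector along the edge leaving $v$, and let $e$ be the unit vector in the other direction of the staircase. The cells of the round are as follows; see Figure~\ref{fig:wire}.
\[
\begin{array}{c|cccccc}
\text{edge leaving }v & s&t&g&x&p&T\\\hline
\text{short}&v&v+d&v+d-e&v+e&v+2e-d&v+3e-2d\\
\text{long}&v&v+d&v+2d-e&v+d+e&v+2e&v+3e-d
\end{array}
\]
All landings of one player lie on the left side of the wire, as seen in the direction of travel, and all landings of the other lie on the right. We say that each player \emph{travels on} the corresponding side.

\begin{figure}[ht]
\centering
\begin{minipage}{0.62\textwidth}
\begin{verbatim}
    -2 -1  0  1  2  3  4  5  6  7  8  9 10
  8  .  .  .  .  .  .  .  T  .  .  .  .  .
  7  .  .  . g1  .  . p2  .  .  .  .  .  .
  6  .  . s1 t1 s2 x2  .  .  .  .  T  .  .
  5  .  . x1 g2 t2  . g3  .  . p4  .  .  .
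  4  . p1  .  . s3 t3  . s4 x4  .  .  .  T
  3  T  .  .  .  . x3 g4 t4 g5  .  . p6  .
  2  .  .  .  . p3  .  . s5 t5 s6 x6  .  .
  1  .  .  .  T  .  .  . x5 g6 t6  .  .  .
  0  .  .  .  .  .  . p5  .  .  .  .  .  .
 -1  .  .  .  .  .  T  .  .  .  .  .  .  .
\end{verbatim}
\end{minipage}
\caption{Six rounds of a wire heading southeast. Round $3$ has a long edge. Digits after letters are round numbers.}
\label{fig:wire}
\end{figure}

\begin{lemma}\label{lem:wire}
In a wire, every deviation from proper play loses.
\end{lemma}
\begin{proof}
Apart from domes, a podium touches only its landing and its tower, and that tower touches only the podium. By Proposition~\ref{prop:poised}, a player on a landing is poised against an opponent on any guard. If a deviation brings a worker to a guard of height $0$, then the other player is either on a step, next to its landing, or on a guard, next to the landing they came from. The deviation has not changed that landing or its podium. This gives (R0).

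When a round starts, the attacker's neighbors of height $2$ are $s$ and at most two earlier steps. The earlier targets have been capped. Hence no earlier step has a neighbor of height $2$ or $3$, and the only such neighbor of $s$ is $t$. This gives (R1).

Each landing is at distance $2$ from the next target and at least $2$ from the next step. Once the current target is capped, the next guard is the only common neighbor of the landing and the next target that is not a dome. Finally, the only cells available for a descent are $x$, possibly $g'$, and the previous guard, which is remote. This gives (R2) and (R3), so Lemma~\ref{lem:round} applies.
\end{proof}

A wire can begin and end in the following ways.
\begin{description}
\item[Start:] Take a wire heading southeast whose first round has $v=(0,0)$ and $d=(1,0)$. Give its first guard $(1,1)$ height $1$. Put Left on $(-1,1)$ and Right on $(1,2)$, both at height $1$, and add a podium at $(2,3)$ and a tower at $(3,4)$. Left is to move. She travels on the right side, and the proof of Lemma~\ref{lem:wire} applies.
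\item[Dead end:] To make a given player lose, stop the wire after a round in which that player is the defender. After the reply, the attacker plays $[x,s]$ and is poised, while the defender has no attack.
\end{description}

\section{Forks and Merges}\label{s:gadgets}

In this section the players are called $A$ and $B$, and either one may be Left. Player $A$ is the attacker in odd-numbered rounds, and $B$ in even-numbered rounds. Subscripts are round numbers.

\subsection{The Fork}

The \emph{fork} consists of the following cells, shown in Figure~\ref{fig:fork}.
\[
\begin{array}{c|cccccc}
 &\text{step}&\text{target}&\text{guard}&\text{landing}&\text{podium}&\text{tower}\\\hline
0&(-2,5)&(-2,4)&g\,(-3,4)&(-1,5)&p\,(0,6)&(1,7)\\
1&(-2,3)&(-1,3)&g\,(0,4)&(-2,2)&p\,(-3,1)&(-4,0)\\
2&(1,3)&(0,2)&g\,(-1,2)&(2,2)&\text{none}&\text{none}\\
3&(0,1)&(0,0)&g\,(1,1)&(1,0)&q\,(0,-1)&(-1,-2)\\
4&(2,0)&(3,0)&h\,(2,\pm1)&(3,\pm1)&q\,(4,0)&(5,0)\\
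5&(3,\pm2)&(4,\pm3)&h\,(4,\pm2)&(3,\pm3)&q\,(2,\pm4)&(2,\pm5)\\
6&(5,\pm3)&(5,\pm4)&h\,(4,\pm4)&(6,\pm3)&p\,(7,\pm2)&(8,\pm1)
\end{array}
\]
Round $0$ is the last round of an incoming wire heading southeast. The upper copy of round $6$ is the first round of a wire heading northeast, and the lower copy is the first round of a wire heading southeast. These two rounds differ from ordinary wire rounds only in the initial height of the guard. Superscripts $+$ and $-$ distinguish upper and lower cells when necessary.

In round $4$, the replies from $h_4^+$ and $h_4^-$ are both proper. Proper play then continues on the side that $A$ has chosen.

\begin{figure}[ht]
\centering
\begin{minipage}{0.62\textwidth}
\begin{verbatim}
    -4 -3 -2 -1  0  1  2  3  4  5  6  7  8
  7  .  .  .  .  .  T  .  .  .  .  .  .  .
  6  .  .  .  . p0  .  .  .  .  .  .  .  .
  5  .  . s0 x0  .  .  T  .  .  .  .  .  .
  4  . g0 t0  . g1  . q5  . h6 t6  .  .  .
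  3  .  . s1 t1  . s2  . x5 t5 s6 x6  .  .
  2  .  . x1 g2 t2  . x2 s5 h5  .  . p6  .
  1  . p1  .  . s3 g3 h4 x4  .  .  .  .  T
  0  T  .  .  . t3 x3 s4 t4 q4  T  .  .  .
 -1  .  .  .  . q3  . h4 x4  .  .  .  .  T
 -2  .  .  .  T  .  .  . s5 h5  .  . p6  .
 -3  .  .  .  .  .  .  . x5 t5 s6 x6  .  .
 -4  .  .  .  .  .  . q5  . h6 t6  .  .  .
 -5  .  .  .  .  .  .  T  .  .  .  .  .  .
\end{verbatim}
\end{minipage}
\caption{The fork. Cells marked $g$ have height $0$; $h$, $q$, $x$ have height $1$; $p$, $s$, $t$ have height $2$; and $T$ has height $3$.}
\label{fig:fork}
\end{figure}

\begin{lemma}\label{lem:fork}
In a fork, every deviation from proper play loses or is harmless. In either case, $A$ keeps the choice of the outgoing wire unless the game is decided in the fork.
\end{lemma}
\begin{proof}
Landings make their occupants poised as in a wire, with three points to check. The landing $x_2$ has no podium, but a player there is poised by $s_5^+$ and $t_5^+$ against an opponent on $g_2$. The podium $q_4$ touches both copies of $x_4$, but each copy of $h_4$ is adjacent only to the copy of $x_4$ on its own side. The podium $q_5^+$ touches $s_2$, but $s_2$ is not adjacent to $h_5^+$ or to any later guard. Thus (R0) holds, and the defender is poised at the start of each round.

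As in a wire, the attacker's only neighbors of height $2$ are the current step and earlier steps. These earlier steps have no neighbor of height $2$ or $3$, and the current step has only its target. So (R1) holds in every round. Figure~\ref{fig:fork} shows that (R2) holds, apart from the two proper replies in round $4$, and that (R3) holds in rounds $0$, $1$, $2$, and $6$. In rounds $3$, $4$, and $5$, every cell available for the descent is remote except the proper landing. By Lemma~\ref{lem:round}, it remains to consider a wrong build from one of these three landings.

\begin{description}
\item[$A$ descends to $x_3$:] Besides $q_3$, the possible builds are $s_4$, $h_4^+$, $h_4^-$, and $s_3$.
\begin{itemize}
\item If $A$ builds on $s_4$, then $B$ plays $[h_4^+,x_2]$ and is poised by $s_5^+$ and $t_5^+$. The only neighbor of $A$ of height $2$ is $s_3$, which has no neighbor of height $2$ or $3$. So $A$ has no attack and loses.
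\item If $A$ builds on $h_4^+$, then $B$ plays $[h_4^+,s_5^+]$, and $A$ cannot cap $s_5^+$.
\item If $A$ builds on $h_4^-$, then $B$ plays $[s_4,h_4^-]$, and $A$ cannot cap $h_4^-$.
\end{itemize}
\item[$B$ descends to $x_4$:] Besides $q_4$, the possible builds are $s_5$, $h_5$, $s_4$, and, on the upper side, $x_2$.
\begin{itemize}
\item If $B$ builds on $s_5$, then $A$ plays $[x_3,s_3]$ and is poised by $q_3$ and its tower. The only neighbor of $B$ of height $2$ is $s_4$, which has no neighbor of height $2$ or $3$. So $B$ has no attack and loses.
\item If $B$ builds on $h_5$, then $A$ plays $[s_5,h_5]$, and $B$ cannot cap $h_5$.
\item If $B$ builds on $x_2$, then $A$ plays $[x_2,s_2]$, and $B$ cannot cap $s_2$.
\end{itemize}
\item[$A$ descends to $x_5$:] Besides $q_5$, the possible builds are $h_6$, $s_5$, and, on the upper side, $x_2$. If $A$ builds on $h_6$, then $B$ plays $[s_6,h_6]$, and $A$ cannot cap $h_6$.
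\end{description}

The builds not yet treated are $s_3$ in round $3$, $s_4$ in round $4$, and $s_5$ or $x_2$ in round $5$. After each of them, the opponent makes the next proper opening. The altered cell is not adjacent to any later target. It is not adjacent to any guard from which the deviating player later starts a round, nor to any neighbor of height $2$ of such a guard. It therefore gives that player no new reply and no new attack. Our answers to that player's later deviations use neither the altered cell nor the podium left at height $1$. Hence these builds are harmless.
\end{proof}

A \emph{turn} is a fork in which $h_4^-$, $x_4^-$, the lower copies of rounds $5$ and $6$, and the lower outgoing wire are replaced by domes. None of our answers uses these cells unless the deviating player has used them first or $A$ has chosen the lower side. So Lemma~\ref{lem:fork} also applies to a turn, in which play leaves by the remaining wire. This gadget turns left, and its mirror image turns right.

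\subsection{The Merge}

The \emph{merge} consists of the following cells, together with a cell $y=(2,2)$ of height $1$ and an extra tower at $(-2,0)$. See Figure~\ref{fig:merge}.
\[
\begin{array}{c|cccccc}
 &\text{step}&\text{target}&\text{guard}&\text{landing}&\text{podium}&\text{tower}\\\hline
0&(-3,4)&(-3,3)&g\,(-4,3)&(-2,4)&p\,(-1,5)&(0,6)\\
1&(-3,2)&(-2,2)&g\,(-1,3)&(-2,1)&p\,(-3,0)&(-4,0)\\
2&(0,2)&(-1,2)&g\,(-1,1)&(1,1)&q\,(1,2)&(2,3)\\\hline
3&(-2,-3)&(-1,-3)&g\,(-1,-4)&(-2,-2)&p\,(-3,-1)&(-4,0)\\
4&(0,-3)&(0,-2)&g\,(-1,-1)&(1,-3)&p\,(2,-4)&(3,-5)\\\hline
5&(0,0)&(1,-1)&h\,(1,0),\ g\,(1,-2)&x_2&q_2&(2,3)\\
6&(2,-1)&(3,-1)&g\,(2,0)&(3,-2)&p\,(3,-3)&(4,-4)\\
7&(3,1)&(4,0)&g\,(4,-1)&(3,2)&p\,(3,3)&(2,4)\\
8&(5,0)&(5,1)&g\,(4,1)&(6,0)&p\,(7,-1)&(8,-2)
\end{array}
\]
Round $0$ ends an incoming wire heading southeast, and round $3$ ends an incoming wire heading northeast. Round $8$ begins the outgoing wire, which heads northeast. There are two routes through the gadget.
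\begin{description}
\item[Side route:] Rounds $0,1,2,5,6,7,8$. The guard in round $5$ is $h_5$.
\item[Straight route:] Rounds $3,4,5,6,7,8$. The guard in round $5$ is $g_5$.
\end{description}
The proper descent in round $2$ is $[x_2,q_2]$. On both routes, the proper descent in round $5$ is $[x_2,g_6]$. On the side route the two workers thus use $x_2$ in succession, and their paths cross there.

\begin{figure}[ht]
\centering
\begin{minipage}{0.62\textwidth}
\begin{verbatim}
    -4 -3 -2 -1  0  1  2  3  4  5  6  7  8
  6  .  .  .  .  T  .  .  .  .  .  .  .  .
  5  .  .  . p0  .  .  .  .  .  .  .  .  .
  4  . s0 x0  .  .  .  T  .  .  .  .  .  .
  3 g0 t0  . g1  .  .  T p7  .  .  .  .  .
  2  . s1 t1 t2 s2 q2  y x7  .  .  .  .  .
  1  .  . x1 g2  . x2  . s7 g8 t8  .  .  .
  0  T p1  T  . s5 h5 g6  . t7 s8 x8  .  .
 -1  . p3  . g4  . t5 s6 t6 g7  .  . p8  .
 -2  .  . x3  . t4 g5  . x6  .  .  .  .  T
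 -3  .  . s3 t3 s4 x4  . p6  .  .  .  .  .
 -4  .  .  . g3  .  . p4  .  T  .  .  .  .
 -5  .  .  .  .  .  .  .  T  .  .  .  .  .
\end{verbatim}
\end{minipage}
\caption{The merge. Heights are as in Figure~\ref{fig:fork}, and $y$ has height $1$.}
\label{fig:merge}
\end{figure}

\begin{lemma}\label{lem:merge}
The first time play enters a merge, every deviation from proper play loses or is harmless. If play later enters by the other incoming wire, then $B$ wins.
\end{lemma}
\begin{proof}
Consider the first passage. Landings again make their occupants poised. Some podiums touch other podiums, but no guard is adjacent to a podium. In addition, $q_2$ touches $s_2$ and $y$, and $p_7$ touches $y$. No guard is adjacent to $y$, and moving to $s_2$ to build on $q_2$, once $q_2$ has height $2$, is an attack. If $q_2$ is occupied on the intervening move, an opponent on $g_2$, $h_5$, or $g_5$, or on $g_6$ at height $0$, cannot reach a neighbor of the tower $(2,3)$ in two moves. On the straight route $q_2$ stays at height $1$, but at the start of round $6$, $A$ is poised by $s_2$ and $t_2$. Thus (R0) holds, and the defender is poised at the start of each round.

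Figure~\ref{fig:merge} shows that (R1), (R2), and (R3) hold with the following exceptions:
\begin{itemize}
\item the descent in round $1$;
\item the opening and the descent in round $2$;
\item the opening and the reply in round $5$ of the side route;
\item the descent in round $5$ of the straight route.
\end{itemize}
We go through these in order, omitting descents to remote cells.

\begin{description}
\item[$A$ descends to $x_1$ and does not build on $g_2$:] If $A$ builds on $t_2$, then $B$ plays $[s_2,q_2]$, which is an attack. Player $A$ must cap $t_2$ from $g_2$, at height $0$. Then $B$ moves to $q_2$ and on to the tower $(2,3)$. Any other wrong build loses to $[s_2,t_2]$, as in Lemma~\ref{lem:round}.

\item[$B$ uses the other attack in round $2$:] This attack is $[t_2,s_2]$, and $A$ answers $[g_2,s_2]$. Now $B$ can move only to $g_1$ or $x_1$, both of which are remote. So $A$ wins with $[s_5,t_5]$.

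\item[$B$ descends to $x_2$ and does not build on $q_2$:] There are five other builds.
\begin{itemize}
\item If $B$ builds on $s_5$, then $A$ plays $[x_1,s_1]$ and is poised by $p_1$ and $(-4,0)$. The only neighbor of $B$ of height $2$ is $s_2$, which has no neighbor of height $2$ or $3$. So $B$ has no attack and loses.
\item If $B$ builds on $h_5$, then $A$ plays $[s_5,h_5]$. Player $B$ must cap $h_5$ from $g_6$, at height $0$, and then loses to $[x_2,q_2]$.
\item If $B$ builds on $s_2$ or $g_6$, then $A$ plays $[s_5,g_2]$, raising $g_2$ to height $2$. Player $B$ cannot occupy $g_2$, and can attack only by building on it. If $B$ builds on it, $A$ moves there and wins. Otherwise $A$ plays $[g_2,x_1]$, and $B$ cannot cap the tower $(-2,0)$.
\item If $B$ builds on $y$, then $A$ plays $[s_5,t_5]$. A reply from $g_6$ is at height $0$ and loses, so $B$ replies from $h_5$. Now $A$ plays $[x_2,g_6]$ and is poised by $y$ and $(2,3)$. The only attack for $B$ is $[s_6,t_6]$, which $A$ answers with $[g_6,t_6]$. Then $B$ must descend to a remote cell or to $x_6$. In the latter case $A$ plays $[s_7,y]$, and $B$ cannot cap $y$.
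\end{itemize}

\item[$A$ uses the other attack in round $5$ of the side route:] This attack is $[s_2,q_2]$. Player $B$ answers $[y,q_2]$ and is poised by $p_7$ and $(2,4)$. Since $A$ has no neighbor of height $2$ or $3$, $A$ loses.

\item[$B$ uses the other reply in round $5$ of the side route:] This reply is from $g_6$, at height $0$, so it loses.

\item[$A$ descends improperly in round $5$ of the straight route:] A wrong build from $x_2$ loses as in Lemma~\ref{lem:round}. The only other cell that is not remote is $h_5$, from which $A$ can build on $s_5$, $x_2$, $s_6$, or $g_6$.
\begin{itemize}
\item If $A$ builds on $s_5$ or $x_2$, then $B$ plays $[s_6,t_6]$. Player $A$ must reply from $g_6$, at height $0$, and loses.
\item If $A$ builds on $s_6$, then $B$ plays $[x_4,s_4]$ and is poised by $p_4$ and its tower. The only neighbor of $A$ of height $2$ is $s_5$, which has no neighbor of height $2$ or $3$. So $A$ loses.
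\item If $A$ builds on $g_6$, then $B$ plays $[s_6,t_6]$ and $A$ must reply $[g_6,t_6]$. The position is now exactly the one produced by proper play, so this deviation is harmless.
\end{itemize}
\end{description}

This proves the first statement. Now suppose that play returns by the other incoming wire, and let $B$ play properly. The first passage did not change any cell that $B$ needs before round $5$ of the new route, either for proper play or for the answers above. So $B$ wins earlier or is poised at the start of round $5$. However, $t_5$ is now a dome, and $s_5$ has no neighbor of height $2$ or $3$. On the straight route, $A$ therefore has no attack. On the side route, the only attack is $[s_2,q_2]$. It loses as before, since $y$ and $p_7$ are unchanged. In both cases $B$ wins.
\end{proof}

\section{Complexity of Santorini}\label{s:main}

\subsection{Arbitrary Positions}

\begin{theorem}\label{thm:main}
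For every fixed $k\geq1$, deciding the winner of a given position of \San\ on an $n\times n$ board with $k$ workers per player is \ps-complete. This remains true for positions in which only one worker of each player can ever move.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:pspace}, it suffices to prove hardness. Let $D$ be an instance of planar bipartite \Geo, prepared as in Section~\ref{s:prelim}. Add a new vertex $o$ with an arc to the initial vertex. For each vertex of outdegree $0$, add an arc from it to a new \emph{terminal}. The graph is still planar, and the indegree and outdegree of each original vertex now form one of the pairs $(1,1)$, $(1,2)$, and $(2,1)$. We use the following pieces.
\begin{itemize}
\item At $o$, a start.
\item At a vertex of outdegree $2$, a fork in which $A$ is the owner of the vertex.
\item At a vertex of indegree $2$, a merge in which $B$ is the owner of the vertex.
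\item At a terminal, a dead end at which the owner of the preceding vertex loses.
\item Along the arcs, and through the remaining vertices, wires and turns.
\end{itemize}
We first show that these pieces fit together on a board of polynomial size.

\begin{description}
\item[Assigning the players:] We require Left to travel on the left side of wires heading northeast or southwest, and on the right side of wires heading northwest or southeast. The start obeys this rule. In Figures~\ref{fig:fork} and~\ref{fig:merge}, $A$ travels on the right side of every wire heading southeast and on the left side of every wire heading northeast. Both gadgets therefore obey the rule when $A$ is Left. So do their reflections in a horizontal line. A rotation through a right angle preserves the rule if the two players are exchanged. Hence every rotated or reflected gadget obeys the rule for one assignment of the players, and either assignment can be obtained by choosing the orientation.

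\item[Drawing the graph:] Embed the graph with $o$ on the outer face, subdividing parallel edges if there are any. A plane graph of maximum degree at most $4$ has a crossing-free grid drawing of polynomial size, with the same embedding, in which edges consist of horizontal and vertical segments. Such a drawing can be found in polynomial time~\cite{tamassia}. Apply the map $(i,j)\mapsto(i+j,i-j)$, so that all segments become diagonal. Extend the edge at $o$ through the outer face so that $o$ is strictly above the rest of the drawing and the first segment heads southeast.

At each vertex of degree $3$, choose an orientation of the gadget that gives the required assignment. Two of its three wires are interchangeable, since both are incoming or both are outgoing. The wires can therefore be matched to the three arcs in the correct cyclic order. After refining the grid by a constant factor, we can redraw the arcs near the vertex, without crossings, so that they have the directions of those wires. Finally, scale the drawing by a large constant $C$. Place the pieces listed above at their vertices, and place a turn at every bend.

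\item[Fitting the wires:] Along each segment, we must join two prescribed corners by a staircase whose first and last directions are prescribed. Let $X$ and $Y$ be the horizontal and vertical distances between these corners. Both are at least $C-O(1)$, and $|X-Y|=O(1)$, with constants independent of $C$. If the staircase has $a$ horizontal and $b$ vertical edges, the prescribed directions fix $a-b\in\{-1,0,1\}$. Take $a$ and $b$ as large as possible subject to $2a\leq X$ and $2b\leq Y$. Then $X-2a$ and $Y-2b$ are $O(1)$. Make that many horizontal and vertical edges long, spacing them out in the middle third of the staircase.

Each wire stays within distance $O(1)$ of its segment. Near a gadget, the wires have only short edges and move away from one another along different diagonal rays. For large enough $C$, different pieces therefore touch only as described in Section~\ref{s:gadgets}.
\end{description}
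Put each remaining worker on a cell of height $0$ surrounded by domes. The whole position is computed in polynomial time.

Now suppose that a player has a winning strategy in $D$. In the \San\ position, that player plays properly, follows the \Geo\ strategy when choosing at forks, and answers losing deviations as in Lemmas~\ref{lem:wire}, \ref{lem:fork}, and~\ref{lem:merge}. Unless the opponent makes a losing deviation, the pair of workers traces a walk in $D$ on which every outgoing arc is selected by the owner of its tail. This is a play of \Geo\ that follows the winning strategy.

Eventually the walk reaches a vertex of outdegree $0$ or repeats a vertex. In the first case, the vertex belongs to the opponent, who loses at the dead end. In the second case, the opponent made the move to the repeated vertex, so the winner of $D$ owns that vertex. Since it is the first repeated vertex, it has been entered along two different arcs. It is therefore a merge in which the winner of $D$ is $B$, and that player wins by Lemma~\ref{lem:merge}.

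The two games thus have the same winner, which completes the reduction.
\end{proof}

\subsection{Positions Reached from the Empty Board}

An actual game begins with all heights equal to $0$, and the players place their workers on any unoccupied cells. Our positions need only small changes to arise from such a beginning.

\begin{theorem}\label{thm:reach}
With two workers per player, \San\ on an $n\times n$ board remains \ps-complete when the position is given together with a legal sequence of moves that produces it from the empty board.
\end{theorem}
\begin{proof}
Take the construction from Theorem~\ref{thm:main} with $k=1$, and use the coordinates of the start. Its highest cell that is not a dome is the tower $(3,4)$. Enclose the construction in a rectangle whose top row contains that tower, leaving three columns of domes on each side and three rows of domes at the bottom. Modify the prescribed heights as follows.
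\begin{itemize}
\item Give height $0$ to the first guard $(1,1)$ and to the cells $(-2,j)$ and $(0,j)$ for $2\leq j\leq4$.
\item Order the cells row by row from the top, reversing direction in each row. Give the last cell, called the \emph{door}, height $1$. Give its diagonal neighbor in the rectangle, called the \emph{pit}, height $0$.
\end{itemize}
In each row, any two cells of prescribed height $0$ are separated by a cell of prescribed height at least $2$. Indeed, this holds in every row and column of the wires and gadgets, and the modifications preserve it for rows.

We claim that one worker, the \emph{builder}, can produce these heights on an empty board. The builder treats the cells in order while walking in the row beneath them, which is still at height $0$. Number the columns in the current direction of travel. To give the cell in column $c$ height $m$, the builder makes $m$ moves and builds on that cell each time. Each move advances one column, except that a move from column $c+1$ returns to column $c$.

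These moves are legal if the builder begins in column $c-2$, $c-1$, or $c$. Call the builder \emph{late} in the first case. After a cell with $m\geq2$, the builder is not late for the next cell. A cell with $m=1$ does not increase the lag, and a cell with $m=0$ increases it by one column. By the separation property, the builder always begins in one of the three allowed columns. At the end of a row, the builder is in the last column or one beyond it. The first move for the next row then goes down to the cell beneath that row's first cell. This proves the claim.

After finishing, the builder steps onto the door and builds on the cell just vacated. It then steps into the pit and builds on the door. All neighbors of the pit now have height at least $2$, so the builder can never move again.

Choose a board with room for two copies of the rectangle along its top edge, with empty margins beside and below each. Left places her workers on $(-2,4)$ in the first copy and beneath the first cell of that copy. Right places his workers on $(0,4)$ in the first copy and beneath the first cell of the second copy. Left moves first, and the two builders produce their copies in the same number of moves. The other two workers stand in the top row on cells of prescribed height $0$, so they are never in the way.

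Left then walks through $(-2,3)$ and $(-2,2)$ to $(-1,1)$, while Right walks through $(0,3)$ and $(0,2)$ to $(1,2)$. Each builds on the cell just vacated, except that Right's last build is on $(1,1)$. We have reached the start, with Left to move. The six cells of the two entry paths have height at most $1$ and are adjacent to no step, target, podium, or tower. The rest of the first copy is sealed off from the margins and the pit by domes. Hence the analysis in Theorem~\ref{thm:main} is unchanged. The sequence of moves has polynomial length and is computed in polynomial time.
\end{proof}

\section{Summary and Open Problems}\label{s:concl}

We have shown that \San\ on an $n\times n$ board is \ps-complete with its own adjacency, heights, winning condition, and number of workers. One moving worker per player is enough, and the hard positions can occur in legal play with two workers per player. Several questions remain.
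\begin{itemize}
\item In Theorem~\ref{thm:reach}, the players cooperate to reach the hard position. Who wins from the empty $n\times n$ board when both play well from the placement onward?
\item Our boards grow in both dimensions. What is the complexity on boards with a bounded number of rows?
\item Our positions use all five heights, and most of their cells are domes. Is the game still hard for positions without domes?
\item The published game includes god powers, which change how a player moves, builds, or wins. Which of them affect the complexity?
\end{itemize}

\end{document}
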